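\documentclass[10pt]{amsart}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem*{defi}{Definition}
\newtheorem{rem}{Remark}[section]

\def\g{\gamma}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\R{\mathbb{R}}
\def\1{\mathbf{1}}

\title[A short proof for canonical Weibull processes]
{A short proof of the two-sided bound for canonical Weibull processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Bogucki's two-sided bound for the expected supremum of a canonical process built from $n\ge2$ independent symmetric r.v.s with tails $\exp(-t^r)$, $0<r<2$. Apart from the Gaussian majorizing measure theorem, it needs only convexity and a few coordinatewise inequalities for exponential r.v.s.
\end{abstract}

\maketitle

\section*{Introduction}

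Independent symmetric r.v.s $X_1,\dots,X_n$ and a non-empty set $T\subset\R^n$ define the canonical process $X_t=\sum_{k=1}^n t_kX_k$, $t\in T$. A basic problem is to describe $\E\sup_{t\in T}X_t$ through the geometry of $T$, up to factors independent of $n$ and $T$. This note concerns Weibull r.v.s, for which $\P(|X_k|>u)=\exp(-u^r)$, $u\ge0$.

We first fix the notation. The letter $L$ stands for an absolute constant and $L(r)$ for a constant depending only on $r$; their values may change from line to line. We write $d_q$ for the $\ell^q$ distance. Products, powers, minima, absolute values and inequalities of vectors are understood coordinatewise. We put $\1=(1,\dots,1)$, and $x^*$ is the non-increasing rearrangement of $|x|$. The vectors $\epsilon$, $g$ and $\xi$ in $\R^n$ have i.i.d.\ coordinates which are, respectively, Rademacher, standard Gaussian, and exponential with mean one, and $\pi$ is a uniform random permutation of $\{1,\dots,n\}$. These four objects are independent.

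\begin{defi}
For a metric space $(T,d)$ and $\alpha>0$, let
\[
\g_\alpha(T,d)=\inf\sup_{t\in T}\sum_{j\ge0}2^{j/\alpha}\operatorname{diam}_d A_j(t).
\]
The infimum is over all sequences $(\mathcal A_j)_{j\ge0}$ of successively finer partitions of $T$ with $\mathcal A_0=\{T\}$ and $|\mathcal A_j|\le2^{2^j}$, and $A_j(t)$ is the cell of $\mathcal A_j$ containing $t$. We abbreviate $\g_2(T,d_2)$ to $\g_2(T)$.
\end{defi}

For Gaussian r.v.s the problem is solved by the majorizing measure theorem.

\begin{thm}[Fernique, Talagrand, \cite{FER,TALG}]\label{gauss}
Every non-empty $U\subset\R^n$ satisfies
\[
\frac1L\g_2(U)\le\E\sup_{u\in U}\sum_{k=1}^nu_kg_k\le L\g_2(U).
\]
\end{thm}

Talagrand \cite{TALR} settled the Weibull case for $r\ge1$. Wider classes, with log-concave tails or regularly growing moments, are studied in \cite{LAT,LT,HWW}. R.~Bogucki \cite{BOG} found an estimate valid for all $0<r<2$, in which $\g_2$ is averaged over randomly permuted, weighted copies of $T$. For $r<1$ he also showed that the chaining bound $\g_2(T)+\g_r(T,d_\infty)$ cannot be reversed, and Hu and Wang \cite{HW} recently proved that the convex hull method fails in this range too.

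Our aim is a short proof of Bogucki's estimate. We keep his plan, which is to make the process conditionally Gaussian and then to replace the rearranged multipliers by deterministic weights. In \cite{BOG} the first step uses tail estimates for a product and a quantile coupling. The second uses a truncation lemma, a doubly exponential grid of indices, the Paley--Zygmund inequality, union bounds and integration of tails, with small $n$ treated separately.

We replace all of this by three observations. The Gaussian representation holds because the minimum of two independent exponential r.v.s is exponential. In the lower bound, convexity lets us treat each order statistic separately, through one first moment. In the upper bound, a single r.v.\ of mean $2$ controls all order statistics at once. Theorem \ref{gauss} is the only result quoted in the proof and, as in \cite{BOG}, it only translates a Gaussian mean into $\g_2$.

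The second step is phrased as a comparison for symmetric seminorms (Lemmas \ref{lower} and \ref{upper}). Up to the constants, this comparison is not new: it can be derived from a much more general theorem of Montgomery-Smith \cite{MS}, which extends work of Gordon, Litvak, Sch\"utt and Werner \cite{GLSW}; see also \cite{JUN,IS}. We use none of these results and prove each direction in a few lines.

The first section contains the theorem and its proof, and the second lists some consequences.

\section{Two-sided bound using symmetric seminorms}

\begin{thm}[Bogucki, {\cite[Theorem 2.1]{BOG}}]\label{main}
Let $n\ge2$, $0<r<2$ and $\frac1s+\frac12=\frac1r$. Let $X_1,\dots,X_n$ be independent symmetric r.v.s with $\P(|X_k|>u)=\exp(-u^r)$. For a non-empty $T\subset\R^n$ put
\[
T_\pi=\left\{\left(t_{\pi(k)}\left(\log\frac nk\right)^{1/s}\right)_{k=1}^n \;\middle|\; t\in T\right\}.
\]
Then
\[
\frac1{L(r)}\E_\pi\g_2(T_\pi)\le\E\sup_{t\in T}X_t\le L(r)\E_\pi\g_2(T_\pi).
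\]
\end{thm}

We may assume that $T$ is bounded. Indeed, if the $i$-th coordinate is unbounded on $T$, then $\g_2(T_\pi)=\infty$ whenever $\pi(1)=i$. The expected supremum is infinite as well, since $\E\max(X_t,X_u)=\frac12\E|X_t-X_u|\ge\frac12|t_i-u_i|\E|X_i|$.

\begin{defi}
A seminorm $N$ on $\R^n$ is symmetric if it is invariant under permutations and sign changes of the coordinates.
\end{defi}

Such a seminorm satisfies $N(x^*)=N(x)$. It is convex and even in each coordinate, and therefore monotone: $|x|\le|y|$ implies $N(x)\le N(y)$. For $x\in\R^n$ set
\[
B(x)=\E\sup_{t\in T}\sum_{k=1}^nt_{\pi(k)}\epsilon_kx_k,
\qquad
G(x)=\E B(gx)=\E\sup_{t\in T}\sum_{k=1}^nt_{\pi(k)}g_kx_k.
\]
Both functions are finite and sublinear. Sign changes of $x$ are absorbed by $\epsilon$ or $g$, and permutations by $\pi$, so $B$ and $G$ are symmetric seminorms.

Let $\lambda=(\log\frac nk)_{k=1}^n$. For each fixed value of $\pi$, the vector $\epsilon\xi^{1/r}$ is distributed as $(X_{\pi(k)})_{k=1}^n$, and Theorem \ref{gauss} applies to $T_\pi$. Averaging over $\pi$ gives
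\begin{equation}\label{dict}
\E\sup_{t\in T}X_t=\E B(\xi^{1/r}),
\qquad
\frac1L\E_\pi\g_2(T_\pi)\le G(\lambda^{1/s})\le L\E_\pi\g_2(T_\pi).
\end{equation}
We will compare both $\E B(\xi^{1/r})$ and $G(\lambda^{1/s})$ with $\E G(\xi^{1/s})$.

\subsection{Conditionally Gaussian representation}

\begin{lem}\label{rep}
With $r$, $s$, $B$ and $G$ as above,
\[
2^{-1/r-1/2}\,\E B(\xi^{1/r})\le\E G(\xi^{1/s})\le2^{3/2}\,\E B(\xi^{1/r}).
\]
\end{lem}

\begin{proof}
Let $g'$ be a copy of $g$, independent of everything else. Then $\eta=(g^2+g'^2)/2$ is an independent copy of $\xi$, and $|g|\le\sqrt{2\eta}\le|g|+|g'|$. Since $\frac12+\frac1s=\frac1r$, the product $\eta^{1/2}\xi^{1/s}$ lies between $\min(\xi,\eta)^{1/r}$ and $\max(\xi,\eta)^{1/r}$. Hence
\[
\sqrt2\,\min(\xi,\eta)^{1/r}\le|g|\xi^{1/s}+|g'|\xi^{1/s},
\qquad
|g|\xi^{1/s}\le\sqrt2\,(\xi^{1/r}+\eta^{1/r}).
\]
Apply $B$ to both inequalities and take expectations, noting that $\min(\xi,\eta)$ is distributed as $\xi/2$.
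\end{proof}

\subsection{Lower bound}

Here and in the upper bound we use the following inequality. For $a,b\ge0$ and $p,v>0$,
\begin{equation}\label{elem}
a\le b+\log v\quad\Longrightarrow\quad a^p\le(1+p)^p(b^p+v).
\end{equation}
It holds because $\log v=p\log v^{1/p}\le pv^{1/p}$, so that $a\le(1+p)\max(b,v^{1/p})$.

\begin{lem}\label{lower}
For every symmetric seminorm $N$ on $\R^n$ and every $p>0$,
\[
N(\lambda^p)\le4(1+p)^p\,\E N(\xi^p).
\]
\end{lem}

\begin{proof}
Let $\xi_0$ be a copy of $\xi_1$ independent of $\xi$. Its rank among $\xi_0,\dots,\xi_n$ is uniformly distributed, so
\[
\E e^{-\xi_k^*}=\P(\xi_0>\xi_k^*)=\frac k{n+1}.
\]
Thus $V_k=\frac nke^{-\xi_k^*}$ satisfies $\E V_k\le1$ and $\lambda_k=\xi_k^*+\log V_k$. We apply \eqref{elem} and take expectations. Since $\E\xi_k^p\ge\P(\xi_k\ge1)>\frac13$, this gives
\[
\lambda^p\le(1+p)^p\big(\E[(\xi^*)^p]+\1\big)\le(1+p)^p\,\E\big[(\xi^*)^p+3\xi^p\big].
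\]
Now apply $N$, and use Jensen's inequality and $N((\xi^*)^p)=N(\xi^p)$.
\end{proof}

Take $N=G$ and $p=1/s$. By Lemmas \ref{lower} and \ref{rep},
\begin{equation}\label{low}
G(\lambda^{1/s})\le4(1+p)^p\,\E G(\xi^{1/s})\le12(1+p)^p\,\E B(\xi^{1/r}).
\end{equation}
In view of \eqref{dict}, this is the lower bound of Theorem \ref{main}.

\subsection{Upper bound}

This time we apply the seminorm first and take the expectation afterwards.

\begin{lem}\label{upper}
For every symmetric seminorm $N$ on $\R^n$, $n\ge2$, and every $p>0$,
\[
\E N(\xi^p)\le7(4+4p)^p\,N(\lambda^p).
\]
\end{lem}

\begin{proof}
The r.v.\ $S=\frac1n\sum_{i=1}^ne^{\xi_i/2}$ has mean $2$. For every $k$ we have $ke^{\xi_k^*/2}\le nS$, that is, $\xi_k^*/2\le\lambda_k+\log S$. By \eqref{elem}, $(\xi^*)^p\le(2+2p)^p(\lambda^p+S\1)$, and therefore
\[
\E N(\xi^p)\le(2+2p)^p\big(N(\lambda^p)+2N(\1)\big).
\]
At least $\lfloor n/2\rfloor\ge n/3$ coordinates of $\lambda$ exceed $\frac12$. Hence the average of the $n$ cyclic shifts of $\lambda^p$ equals $c\1$ with $c\ge2^{-p}/3$. The triangle inequality gives $N(\1)\le3\cdot2^pN(\lambda^p)$, and the lemma follows.
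\end{proof}

Again take $N=G$ and $p=1/s$, so that $\frac1r+\frac12=p+1$. By Lemmas \ref{rep} and \ref{upper},
\begin{equation}\label{up}
\E B(\xi^{1/r})\le2^{p+1}\,\E G(\xi^{1/s})\le14(8+8p)^p\,G(\lambda^{1/s}).
\end{equation}
Together with \eqref{dict}, this completes the proof of Theorem \ref{main}. \qed

\begin{rem}\label{const}
Since $p\le1/r$ and $1+p\le2/r$, inequalities \eqref{low} and \eqref{up} give Theorem \ref{main} with $L(r)=L\cdot(16/r)^{1/r}$. The factor $r^{-1/r}$ is necessary. For $n=2$ and $T=\{(1,0),(-1,0)\}$ we have $\g_2(T_\pi)\le2$, whereas
\[
\E\sup_{t\in T}X_t=\E\xi_1^{1/r}\ge r^{-1/r}\,\P(\xi_1\ge1/r)=(er)^{-1/r}.
\]
\end{rem}

\section{Corollaries}

As observed in \cite{BOG}, no averaging is needed when $T_\pi$ does not depend on $\pi$.

\begin{cor}
Under the assumptions of Theorem \ref{main}, let $T$ be invariant under permutations of the coordinates, and put $T^s=\{\lambda^{1/s}t\mid t\in T\}$. Then
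\[
\frac1{L(r)}\g_2(T^s)\le\E\sup_{t\in T}X_t\le L(r)\g_2(T^s).
\]
\end{cor}

For $1\le r\le2$ and $\frac1r+\frac1{r'}=1$, Talagrand's theorem \cite{TALR}, in the form recorded in \cite[(8)]{LS}, says that $\E\sup_{t\in T}X_t$ and $\g_2(T)+\g_r(T,d_{r'})$ agree up to absolute constants. Theorem \ref{main} and Remark \ref{const} then yield a purely geometric statement. The deduction is that of \cite{BOG}, where $d_\infty$ is written in place of $d_{r'}$.

\begin{cor}
Let $n\ge2$, $1\le r<2$ and let $T\subset\R^n$ be non-empty. With $T_\pi$ as in Theorem \ref{main},
\[
\frac1L\E_\pi\g_2(T_\pi)\le\g_2(T)+\g_r(T,d_{r'})\le L\E_\pi\g_2(T_\pi).
\]
\end{cor}

\section{Acknowledgments}

Theorem \ref{main}, the idea of conditioning to a Gaussian process, and the statement of Lemma \ref{rep} (up to the constants) are due to Bogucki \cite{BOG}. Several standard devices are borrowed as well. Averages over permutations are a familiar source of symmetric norms; see Kwapie\'n and Sch\"utt \cite{KS}. The exponential law of $(g_1^2+g_2^2)/2$ is the fact behind the Box--Muller transform, and $k/(n+1)$ is the classical mean of a uniform order statistic. The inequality $ke^{\xi_k^*/2}\le nS$ is the usual way of bounding a rearrangement by an Orlicz sum; compare the proof of Corollary 9 in \cite{MS}.

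\begin{thebibliography}{99}

\bibitem{BOG} R. Bogucki, \emph{Suprema of canonical Weibull processes}, arXiv:1503.06252 (2015).

\bibitem{FER} X. Fernique, \emph{R\'egularit\'e des trajectoires des fonctions al\'eatoires gaussiennes}, \'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour IV-1974, Lecture Notes in Math. 480, Springer, 1975, 1--96.

\bibitem{GLSW} Y. Gordon, A. Litvak, C. Sch\"utt, E. Werner, \emph{Orlicz norms of sequences of random variables}, Ann. Probab. 30 (2002), 1833--1853.

\bibitem{HW} X. Hu, H. Wang, \emph{Failure of convex-hull bounds under log-convex tails}, arXiv:2607.00538 (2026).

\bibitem{HWW} X. Hu, H. Wang, X. Wu, \emph{Majorizing measures for canonical processes with log-concave tails}, arXiv:2609.13959 (2026).

\bibitem{IS} S. Ibrahimpur, C. Swamy, \emph{Approximation algorithms for stochastic minimum norm combinatorial optimization}, arXiv:2010.05127 (2020).

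\bibitem{JUN} M. Junge, \emph{The optimal order for the $p$-th moment of sums of independent random variables with respect to symmetric norms and related combinatorial estimates}, arXiv:math/0209278 (2002).

\bibitem{KS} S. Kwapie\'n, C. Sch\"utt, \emph{Some combinatorial and probabilistic inequalities and their application to Banach space theory}, Studia Math. 82 (1985), 91--106.

\bibitem{LAT} R. Lata{\l}a, \emph{Sudakov minoration principle and supremum of some processes}, Geom. Funct. Anal. 7 (1997), 936--953.

\bibitem{LS} R. Lata{\l}a, M. Strzelecka, \emph{Chevet-type inequalities for subexponential Weibull variables and estimates for norms of random matrices}, arXiv:2309.04214 (2023).

\bibitem{LT} R. Lata{\l}a, T. Tkocz, \emph{A note on suprema of canonical processes based on random variables with regular moments}, Electron. J. Probab. 20 (2015); arXiv:1406.6584.

\bibitem{MS} S. Montgomery-Smith, \emph{Rearrangement invariant norms of symmetric sequence norms of independent sequences of random variables}, Israel J. Math. 131 (2002), 51--60; arXiv:math/0106114.

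\bibitem{TALG} M. Talagrand, \emph{Regularity of Gaussian processes}, Acta Math. 159 (1987), 99--149.

\bibitem{TALR} M. Talagrand, \emph{The supremum of some canonical processes}, Amer. J. Math. 116 (1994), 283--325.

\end{thebibliography}

\end{document}
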